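# Deep sigmoid networks on random binary inputs can fit the noise and still generalize, if their weights are nearly the smallest possible

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a weight-based generalization bound that is accurate enough to apply to networks that fit noisy data exactly. Consider smooth sigmoid networks of any fixed depth and unlimited width, in which each hidden unit has weights of $\ell_1$ norm at most $A$ and the linear output unit has weights of $\ell_1$ norm $W$. Suppose that there are $m=n^{a+o(1)}$ training examples, for any fixed $a>0$, with inputs uniform on $\{-1,1\}^n$. The labels come either from a small-weight network with independent bounded noise, or from a Boolean function of boundedly many inputs with random label flips. We identify a constant $\rho$ such that every network for which

$$\text{root mean squared training error}+\rho W\sqrt{2(\ln n)/m}$$

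is close to the noise level is close to the regression function. We also show that some network with zero training error meets this condition. Hence every interpolating network whose output weight is within a factor $1+o(1)$ of the minimum is consistent, and in classification its error tends to the Bayes error. For estimating the regression function, no fixed factor greater than one suffices.

## 1 Introduction

Bartlett [2] showed that the generalization error of a sigmoid network can be bounded using the size of its weights, with no reference to their number. For fixed depth and bounded hidden weights, the complexity term has order $W\sqrt{(\log n)/m}$, where $W$ is the $\ell_1$ norm of the output weights [4, 10]. However, networks often predict well even after they have fitted noisy labels perfectly [19]. Fitting noise forces $W$ to be of order at least $\sqrt{m/\log n}$, so the complexity term does not vanish. As Belkin, Ma and Mandal [5] observed, a norm bound could account for such networks only if its leading constant were exactly right. This has been one of the main objections to explaining generalization by the size of the weights.

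This paper finds the exact constant for the networks of [2], when the activation is smooth and the inputs are random bits. The result holds at every fixed depth and for every polynomial relation between $m$ and $n$. In particular it holds when $m$ is much larger than $n$, so that the noise can only be fitted by using the nonlinearity of the network.

The constant measures how much weight it costs to remove a given amount of noise from the training error. A network that pays no more than this must use nearly all of its weight on hidden units that are maximally correlated with the noise. We show that the combined contribution of these units is large on the training set and negligible on new inputs.

Section 2 states the bound. Section 3 determines the weight needed for interpolation and deduces consistency. Section 4 contains the proofs.

## 2 Notation and a bound on the prediction error

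The input space is $X=\{-1,1\}^n$. Fix a depth $\ell\ge2$, a number $A>0$, and an infinitely differentiable function $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial on $(-A,A)$. The logistic function and $\tanh$ are examples.

A hidden unit computes $\sigma(w_0+w\cdot z)$, where $|w_0|+\|w\|_1\le A$ and $z$ consists of inputs and outputs of units in earlier layers. There are $\ell-1$ hidden layers, of any width. The output unit computes $w_0+w\cdot z$ with unrestricted weights. The *weight* $W(f)$ is the smallest value of $|w_0|+\|w\|_1$ for the output unit of a network computing $f$. Thus $W$ is the norm whose unit ball is $H=H_{\ell-1}$, where

$$H_0=\operatorname{absconv}\{1,x_1,\dots,x_n\},\qquad H_j=\operatorname{absconv}\big(H_{j-1}\cup\{\sigma(Ag):g\in H_{j-1}\}\big),$$

and absconv denotes the symmetric convex hull.

The examples $(x^{(i)},y_i)$, $i\le m$, are independent copies of $(x,y)$, where $x$ is uniform on $X$ and $y=\eta(x)+\xi$. Write $P$ for expectation over a new example, $P_m$ for the sample average, and $\|g\|_m=(P_mg^2)^{1/2}$. Put

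$$\lambda=\sqrt{2(\ln n)/m}.$$

We let $n\to\infty$ under the following assumptions, in which $a,\tau,M>0$ are fixed.

* **(A1)** $\ln m/\ln n\to a$.
* **(A2)** $\lambda W(\eta)\to0$.
* **(A3)** $|\xi|\le M$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]=\tau^2$. For some set $J$ of at most $M$ inputs, $(\xi,x_J)$ is independent of the remaining inputs.

"With high probability" means with probability tending to one.

These assumptions cover two standard problems. The first is regression with independent, bounded, centered noise, where the target is a network of any size and of weight $o(\sqrt{m/\log n})$.

The second is classification with *label noise*. Here $h:X\to\{-1,1\}$ is any function of boundedly many inputs, and $y$ is $h(x)$ with its sign flipped independently with a fixed probability $p\in(0,1/2)$. Then $\eta=(1-2p)h$ and $\tau=2\sqrt{p(1-p)}$, and (A2) follows from (4) below. The misclassification probability satisfies

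$$\operatorname{er}_P(f)\le p+P|f-\eta|.$$

To define the constant, write a function on $\{-1,1\}^k$ as $b=\sum_S\hat b(S)\chi_S$, where $\chi_S(x)=\prod_{j\in S}x_j$. Call $t=(t_S)_{S\subseteq[k]}$ a *pattern of order $a$* if

$$\sum_{S\subseteq V}t_S^2\le(|V|-a)_+\qquad\text{for all }V\subseteq[k].\tag{1}$$

Let $\rho=\rho_H(a)$ be the supremum of $\sum_S\hat b(S)t_S$ over all $k$, all $b$ in the class $H$ on $k$ inputs, and all patterns $t$ of order $a$. It depends only on $\sigma,A,\ell$ and $a$. Finally, define

$$R(f)=\|f-y\|_m+\rho\lambda W(f).$$

**Theorem 1** *Assume (A1)–(A3). Then $0<\rho<\infty$, and there is a constant $C=C(\sigma,A,\ell,a,\tau,M)$ such that the following holds for each fixed $0<\delta\le1$. With high probability, every network $f$ has $R(f)\ge\tau-\delta$, and every network $f$ with $R(f)\le\tau+\delta$ has*

$$P|f-\eta|\le C\delta^{c},\qquad c=2^{-\ell-2}.$$

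*Under label noise, every such network has $\operatorname{er}_P(f)\le p+C\delta^c$.*

### 2.1 Comments

Condition (1) has a simple interpretation. A set $V$ can be placed among the inputs in about $n^{|V|}$ ways. For one placement, the monomials $\chi_S$, $S\subseteq V$, have sample correlations near $\tau\lambda t_S$ with the noise with probability about $n^{-\sum t_S^2}$. So (1) says that every nonzero part of the pattern occurs about $m$ times or more. Rarer patterns can contribute to the Rademacher complexity, but there are too few of them to fit $m$ labels.

The closest earlier results concern linear predictors, for which consistency of interpolation, or *benign overfitting*, was analyzed in [3]. For Gaussian inputs, Koehler, Zhou, Sutherland and Srebro [14, 20] derived it from uniform bounds with sharp constants, and the form of $R(f)$ comes from their work. Wang, Donhauser and Yang [18] treated minimum $\ell_1$ norm linear interpolation of isotropic Gaussian data with $n\gg m$. For the linear class $H_0$ and $a<1$, our formula gives $\rho\lambda\sim\sqrt{2\ln(n/m)/m}$, which matches their value. These proofs use Gaussian comparison inequalities that do not apply to hidden units. Barzilai and Shamir [1] treat general norms and non-Gaussian inputs, again for linear predictors.

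For neural networks, benign overfitting has been proved for two-layer networks on well-separated mixtures in dimension much larger than $m$ [8], and for maximum margin two-layer ReLU networks with a constant target and $n\gtrsim m^2$ [15]. There are also results for kernels and for networks that behave like kernels [9, 11]. In Theorem 1 all layers depend on the data, $m$ can be any power of $n$, and the target can be, for example, a parity of any fixed degree.

## 3 The weight needed for interpolation

The next result shows that the constant $\rho$ is attained.

**Theorem 2** *Assume (A1) and (A3). Let $r$ be a uniformly bounded function of $(\xi,x_J)$, with $Pr^2=s^2$ for a fixed $s>0$, and let $r_i$ be its value on the $i$th example. For each fixed $\delta>0$, with high probability there is a network $g$ that does not depend on $x_J$ and satisfies*

$$g(x^{(i)})=r_i\ \text{ for all }i,\qquad Pg=0,\qquad \rho\lambda W(g)\le s+\delta.$$

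Say that $f$ *interpolates* if $f(x^{(i)})=y_i$ for all $i$. Let $W^*$ be the smallest weight of an interpolating network.

**Corollary 3** *Under (A1)–(A3), the following limits hold in probability.*

1. *$\rho\lambda W^*\to\tau$.*
2. *If $\epsilon_n\to0$, then $P|f-\eta|\to0$ uniformly over interpolating networks with $W(f)\le(1+\epsilon_n)W^*$. This is false if $\epsilon_n$ is a positive constant.*
3. *$P|f-\eta|\to0$ uniformly over networks that minimize the squared training error subject to $W(f)\le V$, for any $V\in[W(\eta),W^*]$.*
4. *Under label noise, part 1 and the first assertion of part 2 remain true if interpolation is replaced throughout by the margin condition $y_if(x^{(i)})\ge1$ for all $i$.*

### 3.1 Comments

Part 3 bears on the case for weight decay made in [2]. Every weight budget between the weight of the target and the weight needed to memorize the data gives a consistent estimate. By part 4, a maximum margin network approaches the Bayes error, although it reproduces every wrong label in the training set.

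Constant factors in the weight matter here. Under label noise, apply Theorem 2 with $r=y$. It gives an interpolating network of weight at most $(1/\tau+o(1))W^*$ that ignores all relevant inputs. If $h$ is balanced, this network has error $1/2$.

The results are asymptotic, and we give no rate in $n$. The proofs use the uniform input distribution, the constant noise variance and the smoothness of $\sigma$, so they do not cover the ReLU. They say nothing about the cost of finding a network of nearly minimal weight. We have not optimized the exponent $c$. The proof of part 2 shows that it cannot exceed $1/2$.

## 4 Proofs

Constants $C$ may change from line to line, and never depend on $n$. The Euclidean norm of a vector is $|\cdot|$, and $E_U$ denotes averaging over the inputs in $U$. We use the symmetrization, contraction and bounded differences inequalities [6]. We also use hypercontractivity [17]: a polynomial $\phi$ of degree $d$ on $X$ satisfies $\|\phi\|_q\le q^{d/2}\|\phi\|_2$ for $q\ge2$.

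### 4.1 Properties of network classes

Let $\Sigma$ be a finite set of smooth functions on $\mathbb R$ that includes the identity. Put $G_0=H_0$ and

$$G_j=\operatorname{absconv}\{\psi(g):\psi\in\Sigma,\ g\in G_{j-1}\}.$$

With $\Sigma$ and $j$ fixed and $n$ varying, we call $G_j$ a *network class*. It is compact, convex, symmetric and uniformly bounded. It is closed under permuting inputs and fixing inputs, and hence under $E_U$. We define $\rho_G$ in the same way as $\rho_H$.

Fixed multiples, sums, products and fixed smooth functions of members of a network class all lie in a larger network class. For products, use $4fg=(f+g)^2-(f-g)^2$. We write $O_*(t)$ for a member of $tG'$, where $G'$ is a network class that depends only on the class under discussion. If $g,g+v\in G$ and $v=O_*(t)$, Taylor's formula with integral remainder gives

$$\psi(g+v)=\psi(g)+O_*(t),\qquad \psi(g+v)=\psi(g)+\psi'(g)v+O_*(t^2).\tag{2}$$

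**Lemma 4** *Let $G=G_j$ be a network class.*

*(a) For any $m$ points and independent random signs $\varepsilon_i$, we have $\mathbb E\sup_{g\in G}\frac1m\sum_i\varepsilon_ig(x^{(i)})\le C\lambda$.*

*(b) Every $g\in G$ has $\sum_{|S|\le d}|\hat g(S)|\le C_d$.*

*(c) For each integer $k\ge1$, every $g\in G$ equals $\bar g+O_*(1/k)$, where $\bar g$ is a convex combination of members of $G$ that each depend on at most $k^j$ inputs.*

*(d) Let $\kappa=2^{j+1}-1$. For every $g\in G$ there is a measure $\mu$ on $[n]$, of mass at most one, with the following property. For $0<\epsilon\le1$ and $U\subseteq[n]$, put $D=\epsilon^{-\kappa}$ and $u=\mu(U)$. Then there are $g^+,g^-\in G$ such that $g^+$ does not depend on $x_U$, and*

$$g^\pm-g=O_*(Du),\qquad g^++g^--2g=O_*(\epsilon u+D^2u^2).$$

*Proof.* Part (a) is the usual layer-by-layer application of contraction [4].

For (b), the formula defining $g$ extends it smoothly to $[-1,1]^n$. The chain rule and induction on $j$ give $\sum_{i_1,\dots,i_d}\sup|\partial_{i_1}\cdots\partial_{i_d}g|\le C_d$. Each $\hat g(S)$ is an average of the mixed derivative of $g$ in the variables of $S$.

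Part (c) combines Maurey's sampling argument, as used in [2], with Lindeberg's replacement method. It is clear for $G_0$, and is preserved by signs and convex combinations. Suppose $g\in G_{j-1}$ has the stated form, with $\bar g=\mathbb Eb$ for a random $b\in G_{j-1}$ depending on at most $k^{j-1}$ inputs. By (2), $\psi(g)=\psi(\bar g)+O_*(1/k)$. Write $\bar g$ as an average of $k$ copies of itself, and replace these one at a time by independent copies $b_i$ of $b$. In each replacement the linear term of (2) has mean zero and the remainder is $O_*(k^{-2})$. Hence $\psi(\bar g)=\mathbb E\psi(k^{-1}\sum b_i)+O_*(1/k)$.

For (d), the functions $\pm1$ have the property with $D=1$ and $\mu=0$. So do the functions $\pm x_i$, with $\mu$ the unit mass at $i$: take $g^\pm=0$ if $i\in U$, and $g^\pm=g$ otherwise. By (2), the property passes from $g$ to $\pm\psi(g)$ with the same $\mu$ and $D$. It remains to show that it passes to convex combinations, with $D$ replaced by $D'=D^2/\epsilon$.

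Let $g=\sum p_ig_i$, $\mu=\sum p_i\mu_i$ and $u_i=\mu_i(U)$. Call $i$ bad if $u_i>1/D'$, and good otherwise. The total weight $q$ of the bad indices is at most $D'u$. If $q>1/2$, take $g^\pm=0$. Otherwise take the convex combinations

$$g^+=\frac1{1-q}\sum_{\rm good}p_ig_i^+,\qquad g^-=\frac{1-2q}{1-q}\sum_{\rm good}p_ig_i^-+2\sum_{\rm bad}p_ig_i.$$

Then $g^\pm-g=O_*(Du+q)=O_*(D'u)$. Also,

$$g^++g^--2g=\sum_{\rm good}p_i(g_i^++g_i^--2g_i)+\frac q{1-q}\sum_{\rm good}p_i(g_i^+-g_i^-).$$

The first sum is $O_*(\epsilon u)$, because $D^2u_i^2\le\epsilon u_i$ for good $i$. The second term is $O_*(qDu)=O_*(D'^2u^2)$. ∎

We will often use the following consequence of (a). Let $\phi$ be an $L$-Lipschitz function with $\phi(0)=0$, which may depend on the example. Then with high probability,

$$\sup_{g\in G}|(P_m-P)\phi(g/\lambda)|\le CL.\tag{3}$$

Indeed, symmetrization and contraction bound the mean. Changing one example changes the supremum by $O(L/(m\lambda))$, so its variance is $O(L^2/\ln n)$.

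We also need that

$$W(\chi_S)\le C_d\qquad\text{for }|S|\le d.\tag{4}$$

The span of the first-layer units $\sigma(w_0+w\cdot x_S)$ is finite dimensional, hence closed. It therefore contains their mixed derivative in $w$ at $w=0$, which is $\sigma^{(|S|)}(w_0)\chi_S$. This is nonzero for some $|w_0|<A$, which proves (4).

### 4.2 Proof of Theorem 2

We average copies of a single function $b$, weighting each copy by a truncated likelihood ratio for the presence of the pattern $t$. The analysis is a second moment calculation.

**Lemma 5** *Assume (A1). Let $b$ belong to a network class $G$ on $k$ inputs, let $t$ be a pattern of order $a'>a$, and put $\beta=\sum_S\hat b(S)t_S$. Let $r\in\mathbb R^m$ be nonrandom, with uniformly bounded entries and $|r|^2=m$. With high probability there is a function*

$$F\in(1+o(1))G+o(1)\operatorname{absconv}\{\chi_S:|S|\le a\}$$

*with $PF=0$ and $|(F(x^{(i)}))_{i\le m}-\lambda\beta r|=o(1)$. Neither $F$ nor its construction uses the inputs in $J$.*

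*Proof.* By decreasing $a'$, we may assume $a'<\lfloor a\rfloor+1$. Choose $a''\in(a,a')$. Call $V\subseteq[k]$ small if $|V|\le a$, and large otherwise. Put $q_V=\sum_{S\subseteq V}t_S\chi_S$ and $q=q_{[k]}$. By (1), $q_V=0$ for small $V$, and $\|q_V\|_2^2\le|V|-a'$ for large $V$.

Let $Z$ be a uniform $m\times k$ sign matrix with rows $z_i$, and let $Z_V$ denote its columns in $V$. For large $n$,

$$L(Z)=\prod_i(1+\lambda r_iq(z_i))$$

is the density of a probability measure $Q$. We have $L_V:=\mathbb E[L\mid Z_V]=\prod_i(1+\lambda r_iq_V(z_i))$. Since $m\lambda^3\to0$, expanding each factor gives, for fixed $\gamma>0$,

$$\mathbb EL_V^{1+\gamma}\le n^{\gamma(1+\gamma)\|q_V\|_2^2+o(1)}.$$

Let $\Omega$ be the event that $L_V\le n^{|V|-a''}$ for all large $V$. Markov's inequality with small $\gamma$ shows that $Q(\Omega^c)\le n^{-\zeta}$ for some $\zeta>0$. Put $\tilde L=L1_\Omega$. Then

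$$\mathbb E[\tilde L\mid Z_V]=Q(\Omega\mid Z_V)\ \ (V\text{ small}),\qquad \mathbb E\big(\mathbb E[\tilde L\mid Z_V]\big)^2\le n^{|V|-a''}\ \ (V\text{ large}).\tag{5}$$

Take $k$ disjoint blocks of $N=\lfloor n/(2k)\rfloor$ inputs outside $J$. For a tuple $j$ with one input from each block, let $Z^j$ be the corresponding columns of the training data. For a vector-valued function $\Phi$, let $\bar\Phi$ be the average of $\Phi(Z^j)$ over the tuples with a prescribed subtuple $j_S$. Sorting pairs of tuples by the set $V$ on which they agree gives

$$\mathbb E\big|\bar\Phi-\mathbb E[\Phi\mid Z_S]\big|^2\le\sum_{V\supsetneq S}N^{|S|-|V|}\,\mathbb E\big|\mathbb E[\Phi\mid Z_V]\big|^2.\tag{6}$$

Define $F_t(x)=N^{-k}\sum_j\tilde L(Z^j)b(x_j)$. Write $b=b_0+b_1$, where $b_0$ consists of the terms with small $S$, and split $F_t=F_t^0+F_t^1$ accordingly.

Apply (5) and (6) with $\Phi=\tilde L$ and $S$ small. They give

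$$\mathbb E|\bar\Phi-1|\le n^{-\zeta}+C(n^{-1}+n^{|S|-a''})^{1/2}\to0.$$

For $S=\emptyset$, this shows that $F_t\in(1+o(1))G$ with high probability. For general small $S$, it shows that $F_t^0$ differs from $N^{-k}\sum_jb_0(x_j)$ by a polynomial of degree at most $a$ whose coefficients have absolute sum $o(1)$.

Next let $\mathbf b=(b_1(z_i))_{i\le m}$ and $\Phi=\tilde L\,\mathbf b$. The average of $\Phi(Z^j)$ is the vector of values of $F_t^1$ on the sample. For small $V$, the entries of $\mathbf b$ are independent and bounded under $Q(\cdot\mid Z_V)$. Their means are $O(\lambda)$, since $\mathbb E[b_1\mid z_V]=0$. So every unit vector $v$ satisfies

$$\mathbb E_Q[(v\cdot\mathbf b)^2\mid Z_V]\le C+Cm\lambda^2\le C\ln n.$$

By Cauchy–Schwarz, $|\mathbb E[\Phi\mid Z_V]|^2\le C\ln n$ for small $V$. Since $\mathbb E_Q\mathbf b=\lambda\beta r$, the same bound gives $|\mathbb E\Phi-\lambda\beta r|^2\le Cn^{-\zeta}\ln n$. For large $V$, use $|\mathbf b|^2\le Cm$ and (5). The right side of (6), with $S=\emptyset$, is then at most $C(\ln n)/n+Cmn^{-a''}\to0$. Thus the vector of values of $F_t^1$ is within $o(1)$ of $\lambda\beta r$.

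The same argument applies to the pattern $-t$. The function

$$F=\tfrac12(F_t^1-F_{-t}^1)=\tfrac12(F_t-F_{-t})-\tfrac12(F_t^0-F_{-t}^0)$$

has all the stated properties. ∎

**Lemma 6** *For every network class $G$, the function $\rho_G$ is finite and continuous on $(0,\infty)$. Also, $\rho_H>0$.*

*Proof.* Apply Lemma 5 with $r$ a vector of independent random signs $\varepsilon_i$. It gives $P_m(\varepsilon F)=\lambda(\beta+o(1))$. By (3), $P_m(\varepsilon F)\le\lambda(C+o(1))$, where $C$ depends only on $G$. So $\rho_G(a')\le C$ for all $a'>a$, and $a>0$ is arbitrary.

Clearly $\rho_G$ is nonincreasing. Let $0<\epsilon<1$. Given a pattern of order $a$, set to zero its entries with $|S|\le a+\epsilon+\sqrt\epsilon$, and multiply the others by $(1-\sqrt\epsilon)^{1/2}$. The result is a pattern of order $a+\epsilon$. Each deleted entry has square at most $2\sqrt\epsilon$, so Lemma 4(b) gives

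$$\rho_G(a+\epsilon)\ge(1-\sqrt\epsilon)^{1/2}\big(\rho_G(a)-C\epsilon^{1/4}\big),$$

uniformly for bounded $a$. This proves continuity. Positivity follows from (4) with $|S|>a$. ∎

*Proof of Theorem 2.* Condition on the values of $(\xi,x_J)$ in the sample. By Lemma 6, we can choose $b\in H$ and a pattern of order greater than $a$ for which $\beta$ is arbitrarily close to $\rho$. Apply Lemma 5 to $r/\|r\|_m$, and put $g_0=\|r\|_mF/(\lambda\beta)$. By (4), $\lambda W(g_0)\le s/\beta+o(1)$. The residual vector $e=(r_i-g_0(x^{(i)}))_i$ satisfies $|e|=o(1/\lambda)$.

To remove the residual, fix an odd integer $d>2a$. Let $\chi$ be the product of $d$ inputs drawn independently and uniformly from outside $J$, and let $K_{ii'}=\mathbb E_\chi[\chi(x^{(i)})\chi(x^{(i')})]$. The diagonal entries of $K$ are 1. By Hoeffding's inequality, with high probability all others have magnitude at most $(C(\ln n)/n)^{d/2}\le1/(2m)$. So the eigenvalues of $K$ are at least $1/2$. Put

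$$c_\chi=\sum_i(K^{-1}e)_i\,\chi(x^{(i)}),\qquad g_1=\mathbb E_\chi[c_\chi\chi].$$

Then $g_1(x^{(i)})=e_i$, and $Pg_1=0$ because $d$ is odd. By (4),

$$W(g_1)\le C(\mathbb E_\chi c_\chi^2)^{1/2}=C(e^{\mathsf T}K^{-1}e)^{1/2}=o(1/\lambda).$$

Take $g=g_0+g_1$. ∎

### 4.3 Correlation with the noise

We now prove a matching upper bound on correlations. A *multiplier of size $s$* is a random variable $r$ attached to each example, with $|r|\le M+1$ and $\mathbb E[r^2\mid x]\le s^2$. Here $s>0$ is fixed, and $r$ may involve an additional random sign. For a family $B$ of subsets of $[n]$, define

$$T_r(g)=(P_m-P)(rg),\qquad g_B=g-\sum_{S\in B}\hat g(S)\chi_S.$$

The next lemma removes the rare patterns by deleting far fewer than $m$ monomials.

**Lemma 7** *Fix a network class $G$ and $s,\gamma,C_1>0$. For every sufficiently small $\zeta>0$ and sufficiently large $d$, the following hold with high probability, uniformly in the choice of a multiplier $r$ of size $s$. All families below consist of sets of size at most $d$.*

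*(a) There is a family $B_r$ with $|B_r|\le mn^{-\zeta}$ such that $|T_r(g_B)|\le\lambda(s\rho_G(a)+\gamma)$ for all $g\in G$ and all $B\supseteq B_r$.*

*(b) $|T_r(g)-T_r(g_B)|\le\gamma$ whenever $|B|\le6mn^{-\zeta}$, $P|g|\le C_1$ and $\|g\|_\infty\le C_1/\lambda$.*

*Proof.* Put $T_S=T_r(\chi_S)/(s\lambda)$. Let $V$ have bounded size, and let $q$ be a function of $x_V$ with $Pq^2=1$. Bernstein's inequality gives $\Pr\{T_r(q)>s\lambda\sqrt z\}\le n^{-z+o(1)}$ for each fixed $z\ge0$. Taking an arbitrarily fine finite net of such $q$ gives

$$\Pr\Big\{\sum_{S\subseteq V}T_S^2>z\Big\}\le n^{-z+o(1)}.\tag{7}$$

Thus for any fixed $K\ge d$, with high probability,

$$\sum_{S\subseteq V}T_S^2\le|V|+1\qquad\text{for all }|V|\le K.\tag{8}$$

Choose $a'<a$ so that $\rho_G(a')$ is close to $\rho_G(a)$. Call $V$ heavy if $|V|\le d$ and $\sum_{S\subseteq V}T_S^2>(|V|-a')_+$. By (7), the expected number of heavy sets is at most $n^{a'+o(1)}$. Let $B_r$ consist of all subsets of heavy sets. With high probability it has the required size, provided $\zeta<a-a'$.

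For $B\supseteq B_r$, put $t_S=T_S1\{S\notin B\}$. For $|V|\le d$, these numbers satisfy (1) with $a'$ in place of $a$. For $d<|V|\le K$, (8) shows that they satisfy it up to the factor $\omega^2=(d+1)/(d-a')$. Hence

$$|T_r(b_B)|\le s\lambda\omega\rho_G(a')$$

for every $b\in G$ that depends on at most $K$ inputs.

By Lemma 4(c), any $g\in G$ is a convex combination of such functions plus $g'/k$, where $g'\in G'$ and $K$ is chosen to be at least $k^j$. By (3), (8) and Lemma 4(b), $|T_r(g'_B)|\le C_d\lambda$. Choosing first $d$ and then $k$ large proves (a).

For (b), we have $T_r(g)-T_r(g_B)=P(\phi g)$, where $\phi=\sum_{S\in B}T_r(\chi_S)\chi_S$. By (8), $\|\phi\|_2^2\le Cn^{-\zeta}\ln n$. Hölder's inequality with $q=\ln n$ and hypercontractivity give

$$|P(\phi g)|\le q^{d/2}\|\phi\|_2\,\|g\|_1^{1-1/q}\|g\|_\infty^{1/q}\to0.\qquad∎$$

**Lemma 8** *Fix $s,\gamma,C_1>0$. For large $n$ and any multiplier $r$ of size $s$, with probability at least $1-e^{-\sqrt m}$, every $g$ with $\lambda W(g)\le C_1$ and $P|g|\le C_1$ satisfies*

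$$T_r(g)\le s\rho\lambda W(g)+\gamma.$$

*Proof.* For fixed $v\le C_1$, let $Y$ be the supremum of $T_r(g)$ over $\lambda W(g)\le v$ and $P|g|\le C_1$. By Lemma 7, $Y\le s\rho v+\gamma/4$ with high probability.

We use the two-sided form of Talagrand's inequality [13]. For the supremum $Y$ of the sample averages of centered functions that are bounded by $b$ and have variance at most $V$,

$$\Pr\{|Y-\mathbb EY|>z\}\le2\exp\left(-\frac{mz^2}{C(V+b\,\mathbb EY+bz)}\right).$$

Here $b,V\le C/\lambda$ and $\mathbb EY\le C$. For $z=\gamma/4$, the exponent has order at least $m\lambda=\sqrt{2m\ln n}$. It follows first that $\mathbb EY\le s\rho v+\gamma/2$, and then that $Y\le s\rho v+3\gamma/4$ except with probability $o(e^{-\sqrt m})$. Apply this to a sufficiently fine finite grid of values of $v$. ∎

### 4.4 Proof of Theorem 1

We will show that a network that fits the noise at nearly minimal weight is insensitive to resampling a small fraction of its inputs. The following real-valued variant of Bourgain's theorem [7] then shows that it essentially depends on boundedly many inputs.

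**Lemma 9** *Let $x'$ be obtained from $x$ by resampling each input independently with probability $\theta\in(0,1]$. For each $0<\gamma\le1$ there is $k=k(\theta,\gamma)$ such that, for every $g:X\to\mathbb R$, some function $\tilde g$ of at most $k$ inputs satisfies*

$$P|g-\tilde g|\le C\theta^{-1/2}\,\mathbb E|g(x)-g(x')|+3\gamma P|g|.$$

*Here $C$ is an absolute constant.*

*Proof.* For $E\subseteq X$, let $\nu(E)=\Pr\{1_E(x)\ne1_E(x')\}$. Let $\nu_*(q)$ be the corresponding probability for a half-line of Gaussian measure $q$ and two standard Gaussians $Y,Y'$ with correlation $1-\theta$.

The regularity lemma for noisy influences and the Majority is Stablest theorem [16], stated as Theorems 2 and 6 of [12], give the following. For each $\gamma'>0$, every $E$ has a set of at most $k(\theta,\gamma')$ inputs such that all but a fraction $\gamma'$ of the restrictions $E_0$ obtained by fixing these inputs satisfy $\nu(E_0)\ge\nu_*(P(E_0))-\gamma'$.

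We have $\nu_*(q)\ge\sqrt\theta\min(q,1-q)/C$. Indeed, given $Y>z\ge0$, the probability that $Y\le z+\sqrt\theta$ is at least $\sqrt\theta/C$, and in that case $Y'\le z$ with probability bounded below. Replace each restriction of $1_E$ by its majority value. This gives a set $E'$, depending on boundedly many inputs, with

$$P(E\triangle E')\le C\theta^{-1/2}(\nu(E)+\gamma').$$

The small-set expansion inequality [17] states that $\Pr\{x,x'\in E\}\le P(E)^{2/(2-\theta)}$. So there is $q_0=q_0(\theta)>0$ such that $\nu(E)\ge P(E)$ whenever $P(E)\le q_0$. For these sets take $E'=\emptyset$. With $\gamma'$ small enough, every $E$ then satisfies

$$P(E\triangle E')\le C\theta^{-1/2}\nu(E)+\gamma P(E).\tag{9}$$

By treating positive and negative parts separately, we may assume $g\ge0$ and $Pg=1$. For $z\in[0,\gamma]$ and integers $i\ge0$, put $E_i=\{g>z+i\gamma\}$. The function $\gamma\sum_i1_{E_i}$ is within $\gamma$ of $g$. The average of $\gamma\sum_i\nu(E_i)$ over $z$ equals $\mathbb E|g(x)-g(x')|$, and we fix a $z$ for which the sum is at most its average. Only sets with $i\le1/(\gamma q_0)$ can have measure above $q_0$. So $\tilde g=\gamma\sum_i1_{E_i'}$ depends on boundedly many inputs, and (9) gives the stated bound. ∎

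Write $\alpha=\alpha(g)=\rho\lambda W(g)/\tau$. Call $g$ *$\delta$-tight* for the sample if

$$\alpha\le2,\qquad P_m|g-\alpha\xi|\le\sqrt\delta,\qquad P_m(\xi g)\ge\alpha\tau^2-\delta.$$

Note that $P_m(\xi g)=T_\xi(g)$. From here on, constants $C$ do not depend on $\delta$.

**Lemma 10** *For each fixed $0<\delta\le1$, with high probability every $\delta$-tight $g$ has $P|g|\le C\delta^c$.*

*Proof.* By (3), with high probability every tight $g$ has $P|g|\le C$. Let $\mu_g$ be the measure that Lemma 4(d) assigns to $g/W(g)\in H$, and let $G'$ be the network class implicit in that statement. With $\kappa=2^\ell-1$, set

$$\epsilon=\delta^{1/(2\kappa+2)},\qquad D=\epsilon^{-\kappa},\qquad\theta=\epsilon^{2\kappa+1}.$$

Then $\sqrt{\epsilon\theta}=D\theta=\sqrt\delta$ and $\sqrt\epsilon=\delta^c$.

Fix $U\subseteq[n]\setminus J$ and a constant $u>0$, and put $t=(\delta+\epsilon u+D^2u^2)^{1/2}$. Steps 1 and 2 prove that, with probability tending to one uniformly in $U$,

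$$P|g-E_Ug|\le Ct\qquad\text{for all tight }g\text{ with }\mu_g(U)\le u.\tag{10}$$

We may assume that $t\le1$.

*Step 1: the possible functions $E_Ug$ form a small class.* Let $\varepsilon_i$ be independent random signs, and put $r=\xi+t\varepsilon$. This multiplier has size $\sqrt{\tau^2+t^2}$. Apply Lemma 7 with $\gamma=\delta$ to the classes $H,G'$ and the multipliers $\xi,\varepsilon,r$, with common values of $\zeta$ and $d$.

Let $\mathcal E$ be the set of samples for which its conclusions hold for $\xi$ and all tight $g$ have $P|g|\le C$. Let $\mathcal D$ consist of the noise values and the inputs outside $U$ of all the examples. Let $\mathcal E'$ be the event that the conclusions for $\varepsilon$ and $r$ hold for functions not depending on $x_U$. Both events have high probability, and $\mathcal E'$ is determined by $\mathcal D$ and the signs.

Let $\mathcal N$ consist of $0$ and all functions $E_Ug$, where $\mu_g(U)\le u$ and $g$ is tight for *some* sample in $\mathcal E$ that agrees with $\mathcal D$. This class depends only on $\mathcal D$.

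Suppose $\mathcal E'$ occurs. Take $z=E_Ug\in\mathcal N$, and work with a sample that witnesses its membership. Lemma 4(d) gives $g^\pm$, with $g^+$ independent of $x_U$, such that

$$W(g^\pm)\le W(g),\qquad g-g^+\in(Ct/\lambda)G',\qquad g^++g^--2g\in(Ct^2/\lambda)G'.$$

Let $B$ be the union of the six families supplied by Lemma 7(a). That lemma and tightness give

$$T_\xi(g_B)\ge\alpha\tau^2-2\delta,\qquad T_\xi(g_B^-)\le\alpha\tau^2+C\delta,\qquad |T_\xi((g^++g^--2g)_B)|\le Ct^2.$$

Together these imply $T_\xi(g_B^+)\ge\alpha\tau^2-Ct^2$. On the other hand,

$$T_r(g_B^+)\le\alpha\tau\sqrt{\tau^2+t^2}+C\delta\le\alpha\tau^2+Ct^2.$$

Since $T_r=T_\xi+tT_\varepsilon$, we obtain $T_\varepsilon(g_B^+)\le Ct$. Now $z-g^+=E_U(g-g^+)$ lies in $(Ct/\lambda)G'$, so $T_\varepsilon(z_B)\le Ct$ as well. As $P|z|\le C$, Lemma 7(b) gives $T_\varepsilon(z)\le Ct$.

Thus $\sup_{\mathcal N}T_\varepsilon\le Ct$ on $\mathcal E'$. Since $\mathcal N\subseteq(C/\lambda)H$, this supremum has bounded second moment given $\mathcal D$, by Lemma 4(a) and bounded differences. Hence, with high probability over $\mathcal D$,

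$$\mathbb E\Big[\sup_{z\in\mathcal N}P_m(\varepsilon z)\,\Big|\,\mathcal D\Big]\le Ct.\tag{11}$$

*Step 2: the inputs in $U$ have little effect.* Given $\mathcal D$, the vectors $x_U^{(i)}$ are independent and uniform, by (A3). Consider the functions $z+v-\alpha\xi$, with $z\in\mathcal N$, $v\in(Ct/\lambda)G'$ and $0\le\alpha\le2$. By (11) and Lemma 4(a), their Rademacher average is at most $Ct$. Apply symmetrization, contraction and bounded differences conditionally on $\mathcal D$, as for (3). With high probability, all of these functions satisfy

$$P_mE_U|z+v-\alpha\xi|\le P_m|z+v-\alpha\xi|+Ct.$$

For $g$ as in (10), take $z=E_Ug$ and $v=g-z=(g-g^+)-E_U(g-g^+)$. The right side is at most $Ct$, by tightness. The left side is at least $P_m|z-\alpha\xi|$, by Jensen's inequality. So both $g$ and $z$ are within $Ct$ of $\alpha\xi$ on average over the sample, and $P_m|v|\le Ct$. Applying (3) to $G'$ gives $P|v|\le Ct$, which is (10).

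*Step 3: $g$ is close to a function of few inputs.* Let $U$ contain each input outside $J$ independently with probability $\theta$. Let $u$ range over the multiples of $\theta$ in $(0,2]$. By Fubini's theorem and Markov's inequality, with high probability the sample is such that (10) holds for all these $u$, except for a set of $U$ of probability $o(1)$. For the exceptional $U$ we still have $P|g-E_Ug|\le C$.

For each $g$ and $U$, use the smallest admissible $u$. Its mean over $U$ is at most $2\theta$. Therefore the mean of $P|g-E_Ug|$ over $U$ is at most

$$C(\sqrt\delta+\sqrt{\epsilon\theta}+D\theta)\le C\sqrt{\epsilon\theta}.$$

When the inputs outside $J$ are resampled with probability $\theta$, $\mathbb E|g(x)-g(x')|$ is at most twice this mean. Apply Lemma 9 with $\gamma=\sqrt\epsilon$, separately for each value of $x_J$. It shows that every tight $g$ has $P|g-\tilde g|\le C\sqrt\epsilon$ for some function $\tilde g$ of at most $k$ inputs, where $k$ does not depend on $n$.

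*Step 4: $g$ is uncorrelated with functions of few inputs.* There are $O(n^k)$ functions $\psi:X\to\{-1,1\}$ that depend on at most $k$ inputs. So Lemma 8 holds simultaneously for all the multipliers $\xi\pm\sqrt\delta\,\psi$, each of size $\sqrt{\tau^2+\delta}$. For tight $g$, it gives

$$T_\xi(g)\pm\sqrt\delta\,(P_m-P)(\psi g)\le\alpha\tau^2+2\delta.$$

Hence $|(P_m-P)(\psi g)|\le3\sqrt\delta$. By tightness and Hoeffding's inequality, with high probability

$$|P_m(\psi g)|\le\sqrt\delta+2|P_m(\psi\xi)|\le2\sqrt\delta$$

for all these $\psi$. Thus $|P(\psi g)|\le5\sqrt\delta$. Taking $\psi=\operatorname{sgn}\tilde g$ gives

$$P|g|\le P(\psi g)+2P|g-\tilde g|\le C\delta^c.\qquad∎$$

*Proof of Theorem 1.* Lemma 6 shows that $0<\rho<\infty$. Both remaining assertions need only be checked for $f$ with $R(f)\le\tau+\delta$. Put $g=f-\eta$ and $\alpha=\alpha(g)$. By (A2),

$$R(f)=\|g-\xi\|_m+\alpha\tau+o(1),\qquad\text{so}\qquad\|g-\xi\|_m\le(1-\alpha)\tau+2\delta.\tag{12}$$

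It follows that $\lambda W(g)$ and $P_m|g|$ are bounded. By (3), so is $P|g|$. Lemma 8 then gives $P_m(\xi g)\le\alpha\tau^2+o(1)$, uniformly in $f$. Since $\|\xi\|_m\to\tau$,

$$(1-\alpha)\tau^2-o(1)\le P_m\big(\xi(\xi-g)\big)\le(\tau+o(1))\|g-\xi\|_m.\tag{13}$$

This proves $R(f)\ge\tau-o(1)$.

By (12) and (13), $P_m(\xi(\xi-g))=(1-\alpha)\tau^2+O(\delta)$. Hence $P_m(\xi g)\ge\alpha\tau^2-C\delta$, and

$$\|g-\alpha\xi\|_m^2=\|g-\xi\|_m^2-2(1-\alpha)P_m\big(\xi(\xi-g)\big)+(1-\alpha)^2\|\xi\|_m^2\le C\delta.$$

Also $\alpha\le1+2\delta/\tau$. So if $\delta$ is below a suitable constant, $g$ is $C\delta$-tight, and Lemma 10 applies. For larger $\delta$, the bound $P|g|\le C$ is enough. ∎

### 4.5 Proof of Corollary 3

Apply Theorem 2 with $r=\xi$, and add $\eta$ to the resulting network. This gives $\rho\lambda W^*\le\tau+o(1)$. Theorem 1 gives the reverse inequality, and also the first assertion of part 2.

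For the second assertion, fix $\gamma>0$ and apply Theorem 2 with $r=\xi-\gamma$. The network $f=\eta+\gamma+g$ interpolates, and

$$W(f)/W^*\le\sqrt{1+\gamma^2/\tau^2}+o(1),\qquad P|f-\eta|\ge P(f-\eta)=\gamma.$$

Since $\gamma$ can be arbitrarily small, no constant factor greater than one suffices.

For part 3, write $V=(1-q)W(\eta)+qW^*$ with $0\le q\le1$, and let $f^*$ be an interpolating network of weight $W^*$. The network $(1-q)\eta+qf^*$ has weight at most $V$ and root mean squared training error $(1-q)\|\xi\|_m$. So any minimizer $f$ has

$$R(f)\le(1-q)\|\xi\|_m+\rho\lambda V=\tau+o(1),$$

and Theorem 1 applies.

For part 4, an interpolating network meets the margin condition, so the smallest feasible weight is at most $W^*$. Let $f$ meet the condition and have $\rho\lambda W(f)\le\tau+\delta$. By (3), $P(1-yf)_+\le C$. Each label has conditional probability at least $p$, so $P|f|\le C/p$. Thus Lemma 8 applies to $g=f-\eta$. Since $y_i\xi_i\ge2p$,

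$$\xi_i\big(g(x^{(i)})-\xi_i\big)=y_i\xi_i\big(y_if(x^{(i)})-1\big)\ge2p\,|g(x^{(i)})-\xi_i|.$$

Averaging over the sample gives

$$0\le2p\,P_m|g-\xi|\le P_m(\xi g)-\|\xi\|_m^2\le(\alpha-1)\tau^2+o(1).$$

As $\alpha\le1+C\delta$, it follows that $|\alpha-1|\le C\delta$ and, for small $\delta$, that $g$ is $C\delta$-tight. The first fact gives part 1 for the margin condition. The second, with Lemma 10, gives consistency. ∎
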